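# Weakly approaching sequences of random distribution laws: a short proof of the continuity theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The continuity theorem of Belyaev and Sjöstedt-de Luna compares a sequence of random distribution laws (d.l.'s) with a uniformly tight sequence of non-random d.l.'s. The first weakly approaches the second in probability if and only if the difference of their characteristic functions tends to zero in probability at each point. We prove this by placing a polygonal line under the graph of the test function. The proof selects no subsequences, needs no tightness estimate for the random d.l.'s, and assumes no result on weak convergence. Beyond calculus, its tools are Fubini's theorem and dominated convergence.

*Key words:* random distribution laws, weakly approaching sequences, characteristic functions, continuity theorem, smoothing inequality

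*2020 AMS subject classification:* Primary 60E10; secondary 60B10, 62G09

## 1 Introduction

A resampling method estimates the distribution law (d.l.) of a statistic by a d.l. computed from the data. Its consistency means that two sequences of d.l.'s, one of them random, come close to each other, although neither need converge. Belyaev [1] and Belyaev and Sjöstedt-de Luna [2] call such sequences weakly approaching. Their main result tests this property by means of characteristic functions (ch.f.'s), provided that the non-random sequence is uniformly tight. It is Theorem 2 in the report [1], the version to which our comparisons refer. The proof there first establishes tightness in probability of the random d.l.'s and equicontinuity in probability of their ch.f.'s. It then uses the Borel–Cantelli lemma, Prohorov's theorem and two diagonal selections to reach the non-random case, whose proof is quoted from another report.

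Shorter proofs can be assembled from other work. After a reduction by Prohorov's theorem, one can apply Lévy's continuity theorem in the plane to two conditionally independent copies of the variable. This device goes back to Hoeffding; see Bücher and Kojadinovic [4], Lemma 2.3. It leaves the analysis to the two quoted theorems. One can also adapt a direct proof of Lévy's theorem, and these proofs are the closest to ours. Kallenberg [8], Theorem 5.3, derives tightness from a tail inequality and then uses Weierstrass approximation. Le Gall [10], Chapter 10, reduces to test functions of compact support by a cut-off argument and then smooths them with a normal density. Döbler [6] avoids tightness by combining a density formula for normal convolutions, Scheffé's theorem and a theorem on iterated weak limits.

In Section 2 the whole approximation is one explicit finite sum of triangular functions, lying *below* the test function. Each triangle is already a Fourier integral, so no smoothing or density theorem is needed. The error has a fixed sign, so its integral with respect to the random d.l. can be discarded, and the tails of that d.l. are never estimated. We obtain an inequality valid for any two d.l.'s (Lemma 2), and the theorem follows on taking expectations. The ingredients are classical and are credited in Section 3. The contribution of this note is their combination into a short, complete proof.

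We write $\mathcal L(X)$ for the d.l. of a random variable (r.v.) $X$, $I(A)$ for the indicator of $A$, and $\mathcal C_b(\mathbf R^1)$ for the set of bounded continuous real functions. Further, $\mathbb Z^+:=\{1,2,\dots\}$ and $\mu(c):=\int c\,d\mu$. Integrals without limits extend over the whole space.

## 2 Weakly approaching sequences and their characteristic functions

For each $n$, let $X_n$ be a real r.v. and $Z_n$ a r.v. with values in an arbitrary measurable space. The two are defined on one probability space, which may depend on $n$. Let $Y_n$ be a real r.v. We denote by $\mu_n:=\mathcal L(X_n\mid Z_n)$ the regular conditional d.l. of $X_n$, and put $\nu_n:=\mathcal L(Y_n)$. Their ch.f.'s are
$$
f_n(t\mid Z_n):=\int e^{itx}\,\mu_n(dx),\qquad g_n(t):=\int e^{itx}\,\nu_n(dx).
$$
The first is continuous in $t$ and measurable in the sample point $\omega$, and hence jointly measurable.

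**Definition 1** (Belyaev [1]) *The sequence $(\mu_n)_{n\ge1}$ weakly approaches $(\nu_n)_{n\ge1}$ in probability if $\mu_n(c)-\nu_n(c)\xrightarrow{P}0$ for every $c\in\mathcal C_b(\mathbf R^1)$. In that case we write $\mathcal L(X_n\mid Z_n)\xrightarrow{wa(P)}\mathcal L(Y_n)$.*

As usual, $(Y_n)_{n\ge1}$ is *uniformly tight* if $\sup_nP(|Y_n|>k)\to0$ as $k\to\infty$.

Put
$$
\Lambda(x):=\max(1-|x|,0),\qquad w(t):=\frac{1-\cos t}{\kappa t^2},
$$
where the constant $\kappa\in(0,\infty)$ makes $w$ a probability density. Its value plays no role. The following identity is well known, and we include its proof to show that no inversion theorem is involved.

**Lemma 1** *For every real $x$,*
$$
\Lambda(x)=\int e^{itx}w(t)\,dt. \tag{1}
$$

*Proof.* A change of scale gives $\kappa|x|=\int(1-\cos tx)\,t^{-2}\,dt$. Therefore
$$
\Lambda(x)=\frac{|x+1|+|x-1|-2|x|}{2}
=\int\frac{2\cos tx-\cos t(x+1)-\cos t(x-1)}{2\kappa t^2}\,dt
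=\int\cos(tx)\,w(t)\,dt .
$$
This is (1), because $w$ is even. $\square$

The next lemma involves no randomness, and only one of the two d.l.'s contributes a tail term.

**Lemma 2** *Let $\mu,\nu$ be d.l.'s on $\mathbf R^1$ with ch.f.'s $f,g$. Let $c:\mathbf R^1\to[0,1]$ be continuous, and let $\varepsilon>0$ and $k,m\in\mathbb Z^+$ be such that*
$$
|c(x)-c(y)|\le\varepsilon\quad\text{whenever } |x|\le k,\ |x-y|\le 2/m. \tag{2}
$$
*Then*
$$
|\mu(c)-\nu(c)|\le\varepsilon+\nu\{|x|>k\}+(2km+1)\int|f(mt)-g(mt)|\,w(t)\,dt. \tag{3}
$$

*Proof.* Consider the $2km+1$ triangles $\Lambda_j(x):=\Lambda(mx-j)$, where $j$ is an integer and $|j|\le km$. Their sum is at most $1$ everywhere and equals $1$ on $[-k,k]$. Let $c_j\in[0,1]$ be the minimum of $c$ on the support $[(j-1)/m,(j+1)/m]$ of $\Lambda_j$, and put
$$
p:=\sum_{|j|\le km}c_j\Lambda_j .
$$
If $\Lambda_j(x)>0$, then $c_j\le c(x)$. If in addition $|x|\le k$, then $c_j\ge c(x)-\varepsilon$ by (2). Since $0\le c\le1$, it follows that
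$$
p(x)\le c(x)\le p(x)+\varepsilon+I(|x|>k),\qquad x\in\mathbf R^1 .
$$
We integrate the left inequality with respect to $\mu$ and the right one with respect to $\nu$, and obtain
$$
\nu(c)-\mu(c)\le\varepsilon+\nu\{|x|>k\}+\sum_{|j|\le km}c_j\bigl(\nu(\Lambda_j)-\mu(\Lambda_j)\bigr).
$$
By (1) and Fubini's theorem,
$$
\nu(\Lambda_j)-\mu(\Lambda_j)=\int e^{-ijt}\bigl(g(mt)-f(mt)\bigr)w(t)\,dt. \tag{4}
$$
Thus $\nu(c)-\mu(c)$ is at most the right side of (3). The function $1-c$ satisfies the same assumptions as $c$, and gives the same bound for $\mu(c)-\nu(c)$. $\square$

**Theorem 1 (Continuity theorem for weakly approaching random d.l.'s; Theorem 2 in [1])** *Suppose that $(Y_n)_{n\ge1}$ is uniformly tight. Then*
$$
\mathcal L(X_n\mid Z_n)\xrightarrow{wa(P)}\mathcal L(Y_n),\qquad n\to\infty, \tag{5}
$$
*if and only if, for every $t\in\mathbf R^1$,*
$$
d_n(t):=f_n(t\mid Z_n)-g_n(t)\xrightarrow{P}0,\qquad n\to\infty. \tag{6}
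$$

*Proof.* (Necessity of (6)). Apply (5) to $\cos tx$ and $\sin tx$.

(Sufficiency of (6)). Let $c\in\mathcal C_b(\mathbf R^1)$. After adding a constant and rescaling, we may assume that $0\le c\le1$. Given $\varepsilon>0$, choose $k\in\mathbb Z^+$ with $\sup_nP(|Y_n|>k)\le\varepsilon$. Since $c$ is uniformly continuous on $[-k-2,k+2]$, condition (2) holds for some $m$. Neither $k$ nor $m$ depends on $n$ or $\omega$. We apply Lemma 2 to $\mu_n,\nu_n$ and take expectations, using Fubini's theorem:
$$
E|\mu_n(c)-\nu_n(c)|\le2\varepsilon+(2km+1)\int E|d_n(mt)|\,w(t)\,dt. \tag{7}
$$
As $|d_n|\le2$, condition (6) gives $E|d_n(mt)|\to0$ for every $t$. The integral in (7) therefore tends to zero by dominated convergence, with majorant $2w$. Since $\varepsilon$ was arbitrary, $\mu_n(c)-\nu_n(c)$ tends to zero in mean, and hence in probability. $\square$

**Remark.** For constant $Z_n$ we recover the non-random continuity theorem, Theorem 1 in [1]. If also $\nu_n$ does not depend on $n$, we recover Lévy's theorem with a given limit d.l. Both are used in the original proof, while here they are special cases. $\square$

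The argument also covers the following variants, for whose statements we claim no novelty. The vector case is announced in [1]. For almost sure convergence to a limit see Berti, Pratelli and Rigo [3], and for almost sure merging of two sequences of conditional d.l.'s see Kojevnikov [9].

**Corollary 1** *Suppose that $(Y_n)_{n\ge1}$ is uniformly tight.*

*(i) Theorem 1 holds for $X_n,Y_n$ with values in $\mathbf R^r$, with $t\in\mathbf R^r$ in (6).*

*(ii) If $Y_n$ is defined on the same probability space as $(X_n,Z_n)$, then Theorem 1 holds with $\mathcal L(Y_n\mid Z_n)$ and its ch.f. in place of $\mathcal L(Y_n)$ and $g_n$.*

*(iii) In the setting of Theorem 1, let all pairs $(X_n,Z_n)$ be defined on one probability space. If $d_n(t)\to0$ almost surely for each $t$, then almost surely $\mu_n(c)-\nu_n(c)\to0$ for all $c\in\mathcal C_b(\mathbf R^1)$ simultaneously.*

*Proof.* (i) Replace $\Lambda$ and $w$ by $\prod_{l=1}^r\Lambda(x_l)$ and $\prod_{l=1}^r w(t_l)$. Let $j$ range over integer vectors, read $|\cdot|$ as the maximum norm, and read $tx$ and $jt$ as scalar products. Identity (1) and the two properties of $\sum_j\Lambda_j$ follow by taking products over the coordinates. The rest is unchanged, with cubes for intervals and $(2km+1)^r$ for $2km+1$.

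(ii) The tail term in (3) is now random, but its expectation is $P(|Y_n|>k)$. Hence (7) still holds.

(iii) By joint measurability and Fubini's theorem, almost every $\omega$ has the property that $d_n(t)\to0$ for Lebesgue almost every $t$. Fix such an $\omega$. By dominated convergence, $\int|d_n(mt)|w(t)\,dt\to0$ for every $m$. With $c,\varepsilon,k,m$ as in the proof of Theorem 1, inequality (3) gives $\limsup_n|\mu_n(c)-\nu_n(c)|\le2\varepsilon$. $\square$

## 3 Acknowledgements

Theorem 1 is due to Belyaev [1] and Belyaev and Sjöstedt-de Luna [2]. The function $w$ is Fejér's kernel. Formula (4) is a form of the integrated inversion formula that Cramér [5], Sections 10.3–10.4, combines with selection of subsequences to prove Lévy's theorem. Lemma 2 belongs to the family of smoothing inequalities begun by Berry and Esseen. The version in Feller [7], Section XVI.3, uses the same pair $\Lambda,w$, but with the triangle on the frequency side. Proving a one-sided bound and then passing to the complement is familiar from the portmanteau theorem.
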